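# Large Deviations of Measure-to-Measure Transformers on Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer applied to $N$ independent sub-Gaussian tokens approaches its mean-field limit at a polynomial rate in expectation. We ask how likely it is to be far from that limit. For bounded tokens, this probability is exponentially small in $N$. For tokens with Gaussian tails, we show that it is only quasi-polynomially small and that it depends on the depth $L$. The probability that a small fixed fraction of the output is wrong is
$$\exp\Bigl(-\Theta\bigl((\log N)^{1+1/(2^L-1)}\bigr)\Bigr).$$
The upper bound holds for every transformer without normalization layers and every sub-Gaussian input. The lower bound holds under explicit nondegeneracy conditions. The cause is a single outlier, which successive attention layers copy into more and more tokens. For Gaussian inputs and almost every single-head attention-only network, we compute the exact constant in the exponent. Consequently, the context length needed for confidence $1-\eta$ is superpolynomial in $\log(1/\eta)$. Clipping the input makes it linear.

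## 1 Introduction

An encoder-only transformer (Vaswani et al., 2017) sees its context only through the empirical distribution of the tokens. It therefore extends to an operator $\Psi$ on probability measures (Vuckovic et al., 2020; Sander et al., 2022). If the tokens are sampled from $\mu$ and have empirical measure $\mu_N$, then the network computes $\Psi(\mu_N)$, while mean-field theory describes $\Psi(\mu)$.

Cole, Nelsen, and Furuya (2026) compare these two measures when $\mu$ is sub-Gaussian. They prove that $\Psi$ is Hölder continuous on each class of measures with fixed sub-Gaussian parameters, and they deduce a polynomial bound on the expected error. Their argument has to set aside the event that $\mu_N$ leaves such a class. This event contributes little to the expectation, and they discard it.

This paper studies what happens on that event. *How often does a transformer produce a badly wrong output on a random context, and what does such a context look like?*

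One might expect an exponentially small probability, since $\mu_N$ concentrates exponentially around $\mu$ in Wasserstein distance (Bolley et al., 2007). However, $\Psi$ need not be continuous on the union of the sub-Gaussian classes, and a failure is much cheaper than that. One token of norm about $\log N$ can take over a one-layer network. With two layers, norm $(\log N)^{2/3}$ suffices, and with three layers, $(\log N)^{4/7}$. These exponents decrease to $1/2$, the exponent of the largest token in a typical sample.

### 1.1 Main Contributions

**(C1) Propagation of outliers.** We prove a deterministic bound on the fraction of a context that rare large tokens can corrupt in $\ell$ layers; see Section 3.1.

**(C2) Failure probability.** We determine the logarithm of the failure probability up to constant factors, for tolerances ranging from a constant to a small negative power of $N$. This is done in both the Prokhorov and the $1$-Wasserstein distance; see Section 3.2.

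**(C3) Exact asymptotics.** For Gaussian tokens and almost every single-head attention-only network, we find the leading constant and show that a single outlier attains it; see Section 3.3.

**(C4) Sample complexity at high confidence.** Confidence $1-\eta$ requires $\exp(\Theta((\log\frac1\eta)^{1-2^{-L}}))$ tokens. After clipping, $O(\log\frac1\eta)$ tokens suffice; see Section 3.4.

### 1.2 Related Work

**Sample complexity of transformers.** The closest work is that of Cole et al. (2026). Their Theorem 3.5 and Proposition B.7 can be combined with concentration of $\mu_N$ to bound the failure probability by $O(N^{-k})$ for each fixed $k$. Bohbot et al. (2026) prove high-probability bounds that depend polynomially on $1/\eta$. Boursier and Boyer (2026) and Baptista et al. (2026) bound expected errors. Yang (2026) finds sharp polynomial exponents for one Gaussian head. He also shows that the expected squared error can be driven by a large query meeting an outlying key, an interaction that is the first step of our cascade. To our knowledge, the order of the large-deviation probability and its dependence on depth had not been determined.

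**Regularity of attention.** Castin et al. (2024) show that the mean-field Lipschitz constant of attention on a ball grows exponentially in the squared radius. Separating small from large queries, and bounding an attention output by the convex hull of the tokens, are standard steps (Boursier and Boyer, 2026; Cole et al., 2026). We use both. Castin et al. (2025) show that attention preserves Gaussian measures.

**Large deviations for heavy-tailed sums.** For one fixed query and Gaussian keys, the softmax denominator is a sum of lognormal variables. Such sums deviate through one big jump (Denisov et al., 2008), which suggests the speed $(\log N)^2$ for $L=1$. The new effect here is that depth replicates the jump. Truncation is a classical remedy for such deviations in mean estimation (Catoni, 2012).

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(z,\rho)$ for a closed ball in $\mathbb R^d$, and $B_R=B(0,R)$. The symbol $\#$ denotes pushforward, and $\mathsf W_1$ is the $1$-Wasserstein distance. We use the Prokhorov distance in its coupling form,
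$$\pi(\mu,\nu)=\min\{\varepsilon\ge0:\ \mathbb P(|X-Y|>\varepsilon)\le\varepsilon\text{ for some coupling }X\sim\mu,\ Y\sim\nu\}.$$
Thus $\pi(\mu,\nu)>\delta$ means that every matching moves more than a fraction $\delta$ of the mass farther than $\delta$.

Positive constants $c$ and $C$ may change from line to line. They may depend on $d$, on the transformer, and on the parameters in the hypotheses. They never depend on $N$, $R$, or $\delta$.

## 2 Background

### 2.1 Mean-Field Transformers

For a probability measure $\nu$, let
$$Z_\nu(t)=\log\int e^{\langle t,y\rangle}\nu(dy),\qquad m(\nu,t)=\nabla Z_\nu(t)=\frac{\int y\,e^{\langle t,y\rangle}\nu(dy)}{\int e^{\langle t,y\rangle}\nu(dy)}.$$
A transformer of depth $L$ consists of the layers
$$\mathsf T_\ell(\nu,x)=\phi_\ell\bigl(\Gamma_\ell(\nu,x)\bigr),\qquad \Gamma_\ell(\nu,x)=x+\sum_{h=1}^H V_{\ell h}\,m(\nu,A_{\ell h}^\top x),\qquad 1\le\ell\le L.$$
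Here $A_{\ell h},V_{\ell h}\in\mathbb R^{d\times d}$, and each $\phi_\ell:\mathbb R^d\to\mathbb R^d$ is Lipschitz. This covers the architecture of Cole et al. (2026), after absorbing output projections into $V_{\ell h}$ and padding with zeros. The hidden laws and the output are
$$\nu^{(0)}=\nu,\qquad \nu^{(\ell)}=\mathsf T_\ell(\nu^{(\ell-1)},\cdot)_\#\nu^{(\ell-1)},\qquad \Psi(\nu)=\nu^{(L)}.$$

Since $Z_\nu$ is convex and vanishes at $0$,
$$\langle t,m(\nu,t)\rangle\ge Z_\nu(t).\tag{2.1}$$
Since $m(\nu,t)$ is an average over the support of $\nu$,
$$\nu\in\mathcal P(B_R),\ R\ge1\quad\Longrightarrow\quad\nu^{(\ell)}\in\mathcal P(B_{CR})\ \text{ for all }\ell\le L.\tag{2.2}$$

### 2.2 Sub-Gaussian Probability Distributions

For $\alpha\ge1$ and $\beta>0$, the class $\mathrm{SG}_{\alpha,\beta}$ consists of the measures with $\mu(|x|>r)\le\alpha e^{-r^2/\beta}$ for all $r>0$. If $X\sim\mu\in\mathrm{SG}_{\alpha,\beta}$, integration of the tail and Jensen's inequality give
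$$\mathbb E e^{r|X|}\le e^{C(1+r^2)}\quad(r\ge0),\qquad Z_\mu(t)\ge-C|t|.\tag{2.3}$$

We use the following result of Cole et al. (2026, Proposition 3.2 and Lemma B.2). There are $C,\alpha',\beta'$ such that every $\mu\in\mathrm{SG}_{\alpha,\beta}$ satisfies
$$|m(\mu,t)|\le C(1+|t|)\quad\text{and}\quad\mu^{(\ell)}\in\mathrm{SG}_{\alpha',\beta'}\ \text{ for all }\ell\le L.\tag{2.4}$$

## 3 Main Results

This section states contributions (C1)–(C4). The proofs are in Appendix A.

### 3.1 Outliers Spread by Repeated Squaring

The following informal picture explains the scales. Suppose that a fraction $e^{-s}$ of the tokens has norm of order $R$. A suitably aligned query gives these tokens most of its attention once its norm exceeds about $s/R$. It is then moved by a distance of order $R$ and becomes an outlier itself. Under Gaussian tails, such queries have mass about $e^{-(s/R)^2}$.

Given $0<s_0\le R^2$, we therefore define the nonincreasing sequence
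$$s_\ell=\Bigl(\frac{s_{\ell-1}}R\Bigr)^2=R^2\Bigl(\frac{s_0}{R^2}\Bigr)^{2^\ell}.\tag{3.1}$$
Our first result shows that, up to constants, no transformer spreads an error faster than this.

**Proposition 3.1.** *Fix a transformer, $\alpha$, $\beta$, and $\theta\in(0,1]$. There are $c,C>0$ with the following property. Let $R\ge1$, $\mu\in\mathrm{SG}_{\alpha,\beta}$, and $\nu\in\mathcal P(B_R)$. Suppose that $\pi(\mu,\nu)\le e^{-\theta s_0}$ with $0<s_0\le R^2$. Then, for every $\ell\le L$ with $s_\ell\ge C$,*
$$\pi(\mu^{(\ell)},\nu^{(\ell)})\le e^{-cs_\ell}\quad\text{and}\quad\mathsf W_1(\mu^{(\ell)},\nu^{(\ell)})\le CRe^{-cs_\ell}.$$

The sub-Gaussian parameters of $\nu$ do not enter. The proposition therefore applies to empirical measures that leave every fixed class $\mathrm{SG}_{\alpha,\beta}$.

### 3.2 Failure Probability of Transformers

Let $x_1,\dots,x_N$ be independent samples from $\mu$, with $N\ge3$, and let $\mu_N$ be their empirical measure. Let $\mathsf D$ denote either $\pi$ or $\mathsf W_1$. For $\delta\in(0,1]$, the failure probability is
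$$p_N(\delta)=\mathbb P\bigl(\mathsf D(\Psi(\mu),\Psi(\mu_N))>\delta\bigr).$$
The weights $w_\ell=2^{L-\ell}/(2^L-1)$, for $1\le\ell\le L$, sum to one, and $w_1\in(\frac12,1]$. Set
$$\lambda=\begin{cases}\log(1/\delta),&\mathsf D=\pi,\\ \log(1/\delta)+w_1\log\log N,&\mathsf D=\mathsf W_1,\end{cases}\qquad\quad S=\Bigl(\frac{(\log N)^{2^L}}{\lambda}\Bigr)^{1/(2^L-1)}.$$
The extra term for $\mathsf W_1$ accounts for the distance that the corrupted tokens travel.

**Theorem 3.2.** *Fix any transformer and any $\alpha,\beta$. There are $c,C>0$ such that, whenever $C\le\lambda\le c\log N$,*
$$\sup_{\mu\in\mathrm{SG}_{\alpha,\beta}}p_N(\delta)\le e^{-cS}.$$

A lower bound needs hypotheses, because a network may erase its outliers and the data may have none. We say that a measure $\omega$ has a *Gaussian lower bound* if, for some $C$,
$$\omega(B(z,\rho))\ge\rho^de^{-C(1+|z|^2)}\quad\text{for all }z\in\mathbb R^d\text{ and }\rho\in(0,1].$$
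We assume the following.

- **(A1)** For each $\ell$, $\bigcap_h\ker A_{\ell h}=\{0\}$, and there are a matrix $Q_\ell$ and numbers $\tau_{\ell h}>0$ with $Q_\ell V_{\ell h}=\tau_{\ell h}A_{\ell h}$ for all $h$.
- **(A2)** For each $\ell$, $|\phi_\ell(x)|\ge c|x|-C$.
- **(A3)** The measure $\mu$ is sub-Gaussian, and $\mu^{(0)},\dots,\mu^{(L-1)}$ have Gaussian lower bounds.

For a single head, (A1) says exactly that $A_\ell$ and $V_\ell$ are invertible.

**Theorem 3.3.** *Under (A1)–(A3), there is $C>0$ such that, whenever $C\le\lambda\le\log N$,*
$$p_N(\delta)\ge e^{-CS}.$$

In particular, for $\mathsf D=\pi$ and any sufficiently small fixed $\delta$,
$$-\log p_N(\delta)=\Theta\bigl((\log N)^{2^L/(2^L-1)}\bigr).\tag{3.2}$$
The exponents are $2,\frac43,\frac87,\frac{16}{15},\dots$. They do not depend on the dimension or on the size of the weights.

**Remark 3.4.** Let $\mu$ be a nondegenerate Gaussian, or the convolution of one with any sub-Gaussian law. Let each $\phi_\ell$ be the identity plus a map with Lipschitz constant less than one. By Lemma B.4, assumptions (A1)–(A3) then hold in both of the following cases:

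1. Each $V_{\ell h}$ is a positive multiple of $A_{\ell h}$, and the heads of each layer have no common kernel. The weights may be arbitrarily large.
2. There is one head, $A_\ell$ and $V_\ell$ are invertible, and the norms $\|V_\ell\|$ are sufficiently small.

The coercivity required by Lemma B.4 follows from (2.1) and (2.3) in the first case, and from (2.4) in the second.

### 3.3 Exact Asymptotics for Gaussian Data

Let $\mu=\mathcal N(0,\Sigma_0)$, $H=1$, and $\phi_\ell=\mathrm{id}$. Since $m(\mathcal N(0,\Sigma),t)=\Sigma t$, the hidden laws are $\mu^{(\ell)}=\mathcal N(0,\Sigma_\ell)$, where
$$\Sigma_\ell=(I+V_\ell\Sigma_{\ell-1}A_\ell^\top)\,\Sigma_{\ell-1}\,(I+V_\ell\Sigma_{\ell-1}A_\ell^\top)^\top$$
(Castin et al., 2025). We say that **(G)** holds if, in this setting, $A_\ell$, $V_\ell$, and $\Sigma_{\ell-1}$ are invertible for $1\le\ell\le L$. For invertible $\Sigma_0$, this excludes only a proper algebraic set of weights. Define
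$$U_0=\Sigma_0^{1/2},\qquad U_\ell=V_\ell U_{\ell-1},\qquad G_\ell=\Sigma_{\ell-1}^{1/2}A_\ell U_{\ell-1},$$
$$J(z)=\prod_{\ell=1}^L|G_\ell z|^{w_\ell},\qquad J_*=\max_{|e|=1}J(e).$$

**Theorem 3.5.** *Assume (G). Let $\delta_N\in(0,1]$ be such that $\lambda\to\infty$ and $\lambda=o(\log N)$. Then*
$$\lim_{N\to\infty}\frac{-\log p_N(\delta_N)}{S}=\frac1{4J_*^2}.$$

For $\mathsf D=\mathsf W_1$, this includes every fixed $\delta\in(0,1]$, and the leading asymptotics do not depend on $\delta$.

When $L=1$, the number $J_*=\|\Sigma_0^{1/2}A_1\Sigma_0^{1/2}\|$ is the attention horizon of Bohbot et al. (2026). In general, $J(e)$ is a geometric mean of the score strengths that one outlier meets on its way through the network. Each layer has twice the weight of the next.

The proof also gives the exact effect of one planted token.

**Proposition 3.6.** *Assume (G), and let $|e|=1$. Let $R=R_N$ satisfy $\sqrt{\log N}\ll R\ll(\log N)^{w_1}$. Form $\nu_N$ from $\mu_N$ by replacing $x_1$ with $R\Sigma_0^{1/2}e$. Then both $\pi(\Psi(\mu),\Psi(\nu_N))$ and $R^{-1}\mathsf W_1(\Psi(\mu),\Psi(\nu_N))$ are of the form*
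$$\exp\Bigl(-(1+o(1))\frac{(\log N)^{2^L}}{(2R^2J(e)^2)^{2^L-1}}\Bigr),$$
*where $o(1)$ tends to zero in probability.*

The main difficulty in Theorem 3.5 is to show that several outliers cannot cooperate. Attention can average outliers, and an average may point in a direction that later layers amplify more strongly. We exclude this by following the rescaled cumulant generating functions through the network. Their limits are maxima of affine functions whose slopes always descend from individual input tokens.

### 3.4 Consequences for Sample Complexity

For fixed $\delta$, let $N(\eta)$ be the least $N_0$ such that $p_N(\delta)\le\eta$ for all $N\ge N_0$.

**Corollary 3.7.** *Under (A1)–(A3), with $\mathsf D=\pi$ and $\delta$ sufficiently small, $\log N(\eta)=\Theta((\log\frac1\eta)^{1-2^{-L}})$ as $\eta\to0$. Under (G), with $\mathsf D=\mathsf W_1$ and any $\delta\in(0,1]$,*
$$\log N(\eta)\sim\Bigl(4J_*^2\log\frac1\eta\Bigr)^{1-2^{-L}}\Bigl(\frac12\log\log\frac1\eta\Bigr)^{2^{-L}}.$$

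This cost comes from feeding the raw sample to the network, and it can be avoided without changing the weights. Let $\Pi_R$ be the projection onto $B_R$.

**Proposition 3.8.** *Fix any transformer and any $\alpha,\beta$. There are $C_0,C>0$ such that the following holds for $\delta\in(0,\frac12]$ and $R=C_0\sqrt{\log(1/\delta)}$. For all $N$ and all $\mu\in\mathrm{SG}_{\alpha,\beta}$,*
$$\mathbb P\Bigl(\mathsf D\bigl(\Psi(\mu),\Psi((\Pi_R)_\#\mu_N)\bigr)>\delta\Bigr)\le\delta^{-C}e^{-\delta^CN}.$$

## 4 Conclusion

On data with Gaussian tails, a deep transformer can be accurate on average and still fail with almost polynomial probability. We identified the speed of these large deviations at every depth, computed the exact constant for Gaussian inputs, and showed that clipping restores exponential concentration.

The results concern fixed dimension and depth, and networks without normalization layers. The lower bound does not cover arbitrary multi-head weights, because different heads may cancel. The exact constant is proved only for single-head attention-only networks. With several heads, one token can receive values from several outliers at once, and we do not know whether a single outlier remains optimal.

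## A Proofs

### A.1 Proofs for Section 3.1: Outliers Spread by Repeated Squaring

**Proof of Proposition 3.1.** We first treat one layer $\mathsf T$. Let $\mu\in\mathrm{SG}_{\alpha',\beta'}$ and $\nu\in\mathcal P(B_{CR})$, as allowed by (2.4) and (2.2). We claim that there are $c_*\in(0,1]$ and $C_*$ such that
$$\pi(\mu,\nu)\le e^{-b},\quad C_*R\le b\le R^2\quad\Longrightarrow\quad\pi\bigl(\mathsf T(\mu,\cdot)_\#\mu,\mathsf T(\nu,\cdot)_\#\nu\bigr)\le e^{-c_*b^2/R^2}.\tag{A.1}$$

Take a coupling $(X,Y)$ for which $\mathcal B=\{|X-Y|>e^{-b}\}$ has probability at most $e^{-b}$. Fix points $x,y$ with $|x-y|\le e^{-b}$ and $|y|\le\kappa b/R$, where $\kappa>0$ is a small constant. For each head, put $t=A_h^\top x$ and $t'=A_h^\top y$. Since $b\le R^2$,
$$|t'|^2\le C\kappa^2b,\qquad \mathbb E\bigl[\mathbf 1_{\mathcal B}e^{\langle t',Y\rangle}\bigr]\le e^{-b+C\kappa b}.$$
Apply Lemma B.1 with $\varepsilon=Ce^{-b}$. Choosing first $\kappa$ small and then $C_*$ large, we obtain
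$$|\mathsf T(\mu,x)-\mathsf T(\nu,y)|\le CR^2e^{-b/3}\le e^{-b/4}.$$

This estimate applies to $(x,y)=(X,Y)$ outside an event of probability at most
$$e^{-b}+\mathbb P(|X|>\kappa b/R-1)\le e^{-b}+\alpha'\exp\Bigl(-\frac{\kappa^2b^2}{4\beta'R^2}\Bigr).$$
Because $b\ge b^2/R^2\ge C_*^2$, this proves (A.1) for $C_*$ large.

Now put $\theta_0=\theta$ and $\theta_j=c_*\theta_{j-1}^2$. Apply (A.1) at layer $j$ with $b=\theta_{j-1}s_{j-1}\le R^2$. The condition $b\ge C_*R$ reads $\theta_{j-1}\sqrt{s_j}\ge C_*$. It holds for every $j\le\ell$ once $s_\ell$ is large, because $s_j\ge s_\ell$. Hence
$$\varepsilon:=\pi(\mu^{(\ell)},\nu^{(\ell)})\le e^{-\theta_\ell s_\ell}.$$
Finally, take a coupling that realizes $\varepsilon$. The Cauchy–Schwarz inequality gives
$$\mathsf W_1(\mu^{(\ell)},\nu^{(\ell)})\le\varepsilon+C\sqrt\varepsilon+CR\varepsilon\le CR\sqrt\varepsilon.\qquad\square$$

### A.2 Proofs for Section 3.2: Failure Probability of Transformers

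In this subsection and the next, we take $s_0=\log N$ and $\theta=1/(8d+4)$. By (3.1) and the definition of $S$,
$$R^2=\kappa S\quad\Longrightarrow\quad s_L=\kappa^{-(2^L-1)}\lambda\quad\text{and}\quad\frac{R^2}{\log N}=\kappa\Bigl(\frac{\log N}\lambda\Bigr)^{1/(2^L-1)}.\tag{A.2}$$
If $1\le\lambda\le\log N$, then $\log N\le S\le(\log N)^2$.

The empirical measure of $x_2,\dots,x_N$ is within $1/N$ of $\mu_N$ in total variation. Apply Lemma B.2 to it with $\varepsilon=N^{-\theta}/2$. For large $N$, this gives an event $\mathcal G_N$, independent of $x_1$, such that
$$\mathbb P(\mathcal G_N^c)\le Ce^{-c\sqrt N},\qquad\pi(\mu,\mu_N)\le N^{-\theta}\ \text{ on }\mathcal G_N\text{, for every value of }x_1.\tag{A.3}$$

**Proof of Theorem 3.2.** Let $R^2=\kappa S$. By (A.2), we can fix $\kappa\le1$ so small that $s_L\ge C$ and $cs_L\ge4\lambda$ for all $\lambda\ge1$, with the constants of Proposition 3.1. Next, restrict $\lambda/\log N$ to be so small that $R^2\ge(1+4\beta)\log N$ and $N\ge\alpha$. Then
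$$\mathbb P\bigl(\max_i|x_i|>R\bigr)\le\alpha Ne^{-R^2/\beta}\le e^{-\kappa S/(2\beta)}.$$

On $\mathcal G_N\cap\{\max_i|x_i|\le R\}$, Proposition 3.1 applies to $\nu=\mu_N$. For $\mathsf D=\pi$, the error is at most $e^{-4\lambda}\le\delta$. For $\mathsf D=\mathsf W_1$, we have $R\le\log N\le e^{2\lambda}$. The error is then at most $Ce^{-2\lambda}\le e^{-\lambda}\le\delta$ when $\lambda$ is large.

Thus $p_N(\delta)\le e^{-\kappa S/(2\beta)}+Ce^{-c\sqrt N}$. The theorem follows because $\log N\le S\le(\log N)^2$ and $N$ is large. $\square$

**Proof of Theorem 3.3.** Let $R^2=KS$, where $K$ is a large constant, and assume $K^{2^L-1}\le\lambda\le\log N$. All other constants in this proof are independent of $K$. By (A.2) and (3.1), we have $s_L\ge1$, $R^2\ge K\log N$, and
$$R\le s_{\ell-1}\le R^2/K,\qquad s_{\ell-1}\ge Ks_\ell\qquad(1\le\ell\le L).\tag{A.4}$$

Fix a unit vector $e_1$. Let $\Omega$ be the event that $\mathcal G_N$ holds, $x_1\in B((R-1)e_1,1)$, and $|x_i|\le R$ for $i\ge2$. By independence and (A3), for $K$ large,
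$$\mathbb P(\Omega)\ge\tfrac12e^{-C(1+R^2)}\ge e^{-CKS}.$$
It remains to show that the error exceeds $\delta$ on $\Omega$.

Write $\nu=\mu_N$. Proposition 3.1 and (A.4) give
$$\pi(\mu^{(\ell)},\nu^{(\ell)})\le e^{-cs_\ell}\qquad(0\le\ell<L).\tag{A.5}$$
We prove by induction that, for $K$ large,
$$\nu^{(\ell)}(|y|\ge c_\ell R)\ge e^{-C_\ell s_\ell}\qquad(0\le\ell\le L).\tag{A.6}$$
The token $x_1$ gives the case $\ell=0$.

For the induction step, write $\omega=\nu^{(\ell-1)}$ and $s=s_{\ell-1}$, and drop the layer index from the weights. The matrices $A_h$ have no common kernel. By the pigeonhole principle, there are a head $h_0$ and a signed coordinate vector $e$ with
$$\omega\bigl(\langle e,A_{h_0}y\rangle\ge cR\bigr)\ge e^{-Cs}.$$
Let $z=(Ms/R)e$ for a large constant $M$, and let $x\in B(z,2)$. Then $|x|\le(M+2)s/R$. Restricting the integral defining $Z_\omega$ to the set above, and using (2.2) and $R\le s$, we obtain
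$$Z_\omega(A_{h_0}^\top x)\ge(cM-C)s.$$
By (A.5), a ball of constant radius has $\omega$-mass at least $1/2$. Hence every head satisfies $Z_\omega(A_h^\top x)\ge-C(1+|x|)\ge-s$, once $R$ is large in terms of $M$.

We can therefore fix $M$ so that $\sum_h\tau_hZ_\omega(A_h^\top x)\ge s$ for all large $K$. By (2.1) and (A1),
$$s\le\sum_h\tau_h\bigl\langle A_h^\top x,m(\omega,A_h^\top x)\bigr\rangle=\bigl\langle x,Q(\Gamma_\ell(\omega,x)-x)\bigr\rangle\le\|Q\|(M+2)\frac sR\,|\Gamma_\ell(\omega,x)-x|.$$
Thus $|\Gamma_\ell(\omega,x)-x|\ge cR$, whereas $|x|\le(M+2)R/K$. For $K$ large, (A2) gives $|\mathsf T_\ell(\omega,x)|\ge c_\ell R$ on all of $B(z,2)$.

Since $|z|^2=M^2s_\ell$, assumption (A3) and the bounds (A.5) and (A.4) give
$$\omega(B(z,2))\ge\mu^{(\ell-1)}(B(z,1))-e^{-cs}\ge e^{-C(1+M^2s_\ell)}-e^{-cKs_\ell}\ge e^{-C_\ell s_\ell}.$$
This proves (A.6).

By (A.2), we can increase $K$ so that $C_Ls_L\le\lambda/4$. Apply Lemma B.3 with $r=c_LR$. For $K$ large, its remainder is at most $1/N\le e^{-\lambda}\le\delta$.

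For $\mathsf D=\pi$, the error is at least $e^{-\lambda/4}-e^{-\lambda}>e^{-\lambda}=\delta$. For $\mathsf D=\mathsf W_1$, we have $e^{-\lambda/4}\ge\delta(\log N)^{-1/4}$ and $R\ge\sqrt{K\log N}$. The error is then at least $(c_L\sqrt K/2-1)\delta>\delta$. $\square$

### A.3 Proofs for Section 3.3: Exact Asymptotics for Gaussian Data

Assume (G). Let $R=R_N$ satisfy $R^2/\log N\to\infty$ and $s_L\to\infty$. Then, for $1\le\ell\le L$,
$$s_\ell\to\infty,\qquad s_\ell=o(s_{\ell-1}),\qquad R=o(s_{\ell-1}),\qquad s_{\ell-1}=o(R^2).\tag{A.7}$$

Fix $C_\mu$ such that $\mu(|x|>C_\mu\sqrt{\log N})\le N^{-2}$ for all $N\ge3$. Call a token *large* if its norm exceeds $C_\mu\sqrt{\log N}$. A deterministic context $x_1,\dots,x_N$ with empirical measure $\nu_N$ is *admissible* if:

1. $\pi(\mu,\nu_N)\le N^{-\theta}$;
2. $|U_0^{-1}x_i|\le R$ for all $i$;
3. at most $(\log N)^2$ tokens are large.

Let $\Delta_N$ denote either $\pi(\Psi(\mu),\Psi(\nu_N))$ or $R^{-1}\mathsf W_1(\Psi(\mu),\Psi(\nu_N))$.

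**Proposition A.1.** *Every sequence of admissible contexts satisfies*
$$\limsup_{N\to\infty}s_L^{-1}\log\Delta_N\le-(2J_*^2)^{-(2^L-1)}.$$
*If, in addition, $x_1$ is the only large token and $U_0^{-1}x_1/R\to e$ with $|e|=1$, then*
$$\lim_{N\to\infty}s_L^{-1}\log\Delta_N=-(2J(e)^2)^{-(2^L-1)}.$$

**Proof.** It suffices to prove the assertions along a further subsequence of any given subsequence. We may thus assume that the sets $\{U_0^{-1}x_i/R:i\le N\}$ converge in Hausdorff distance to a compact set $\mathcal K\subset B_1$. This set contains $0$. In the single-outlier case, $\mathcal K=\{0,e\}$. Define the convex functions
$$F_{\ell,N}(v)=s_\ell^{-1}Z_{\nu_N^{(\ell)}}(s_\ell v/R).$$

**Step 1: the input.** We have
$$e^{s_0F_{0,N}(v)}=\frac1N\sum_iN^{\langle v,x_i/R\rangle}.$$
The tokens that are not large contribute $N^{o(1)}$, and there are only $N^{o(1)}$ large tokens. Therefore
$$F_{0,N}(v)\to F_0(v)=\max\Bigl(0,\ \max_{z\in\mathcal K}\langle v,U_0z\rangle-1\Bigr).$$

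**Step 2: one layer.** Suppose that $F_{\ell-1,N}$ converges pointwise to a finite function $F_{\ell-1}$. Put $q_\ell(u)=\frac12|\Sigma_{\ell-1}^{-1/2}u|^2$. We claim that
$$F_{\ell,N}(v)\to F_\ell(v):=\sup\bigl\{\langle v,V_\ell y\rangle-q_\ell(u):\ u\in\mathbb R^d,\ y\in\partial F_{\ell-1}(A_\ell^\top u)\bigr\}.\tag{A.8}$$

Let $Y\sim\nu_N^{(\ell-1)}$ and $\xi_N=Y/\sqrt{s_\ell}$. By Proposition 3.1, $Y$ can be coupled to $X\sim\mathcal N(0,\Sigma_{\ell-1})$ with $\mathbb P(|X-Y|>1)\le e^{-cs_{\ell-1}}$. Since $s_\ell=o(s_{\ell-1})$, the variables $\xi_N$ inherit the Gaussian large-deviation bounds. That is, for every open set $O$,
$$-\inf_Oq_\ell\le\liminf\frac{\log\mathbb P(\xi_N\in O)}{s_\ell}\le\limsup\frac{\log\mathbb P(\xi_N\in O)}{s_\ell}\le-\inf_{\overline O}q_\ell.\tag{A.9}$$

Because $\sqrt{s_\ell}=s_{\ell-1}/R$, the rescaled layer is
$$\Phi_N(u):=\frac1R\,\mathsf T_\ell\bigl(\nu_N^{(\ell-1)},\sqrt{s_\ell}\,u\bigr)=\frac{\sqrt{s_\ell}}R\,u+V_\ell\nabla F_{\ell-1,N}(A_\ell^\top u).$$
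Here $\sqrt{s_\ell}/R\to0$. By Lemma B.5(a), for each $u$ and $\varepsilon>0$ there is an open neighborhood $O_u$ of $u$ such that
$$\Phi_N(O_u)\subset V_\ell\,\partial F_{\ell-1}(A_\ell^\top u)+B_\varepsilon\quad\text{for all large }N.\tag{A.10}$$
Also $|\Phi_N(\xi_N)|\le C$ by (2.2), and
$$e^{s_\ell F_{\ell,N}(v)}=\mathbb E\,e^{s_\ell\langle v,\Phi_N(\xi_N)\rangle}.$$

For the upper bound in (A.8), shrink each $O_u$ so that $q_\ell\ge q_\ell(u)-\varepsilon$ on its closure. Cover the compact set $\{q_\ell\le M\}$ by finitely many of these neighborhoods. Then (A.9) and (A.10) give
$$\limsup F_{\ell,N}(v)\le\max\bigl(F_\ell(v)+\varepsilon(1+|v|),\ C|v|-M\bigr).$$
Let $M\to\infty$ and $\varepsilon\to0$.

For the lower bound, suppose that $F_{\ell-1}$ is differentiable at $A_\ell^\top u$. Restricting the expectation to $\{\xi_N\in O_u\}$ and letting $\varepsilon\to0$ gives
$$\liminf F_{\ell,N}(v)\ge\bigl\langle v,V_\ell\nabla F_{\ell-1}(A_\ell^\top u)\bigr\rangle-q_\ell(u).$$
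Since $A_\ell$ is invertible and $q_\ell$ is continuous, Lemma B.5(b) shows that the supremum of the right side over such $u$ is $F_\ell(v)$. This proves (A.8). The limit is finite because $|F_{\ell,N}(v)|\le C|v|$.

**Step 3: outliers do not cooperate.** For $z\neq0$, define
$$b_0(z)=1,\qquad b_\ell(z)=\frac{b_{\ell-1}(z)^2}{2|G_\ell z|^2}.$$
Then $b_L(z)=(2J(z)^2)^{-(2^L-1)}$. We claim that
$$F_\ell(v)=\max_{(z,a)\in E_\ell}\bigl(\langle v,U_\ell z\rangle-a\bigr),\tag{A.11}$$
where $E_\ell\subset\mathcal K\times[0,\infty)$ is closed, contains $(0,0)$, and satisfies $a\ge b_\ell(z)$ whenever $(z,a)\in E_\ell$ and $z\ne0$. In particular, $F_\ell\ge0$.

For $\ell=0$, take $E_0=\{(0,0)\}\cup(\mathcal K\times\{1\})$. Suppose the claim holds for $\ell-1$. Call a pair *active at $v$* if it attains the maximum defining $F_{\ell-1}(v)$. An active pair satisfies $a\le\langle v,U_{\ell-1}z\rangle$. Locally in $v$, the maximum is therefore over a compact set. By Lemma B.5(c), $\partial F_{\ell-1}(v)$ is the convex hull of the active slopes $U_{\ell-1}z$.

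The objective in (A.8) is linear in $y$, so taking this convex hull does not increase the supremum. Thus (A.11) holds with
$$E_\ell=\bigl\{(z,q_\ell(u)):\ u\in\mathbb R^d,\text{ and some }(z,a)\in E_{\ell-1}\text{ is active at }A_\ell^\top u\bigr\}.$$
This set contains $(0,0)$. It is closed because bounded values of $q_\ell(u)$ force $u$ and $a$ to be bounded, and being active passes to limits.

If $(z,a)$ is active at $A_\ell^\top u$ and $z\ne0$, then
$$b_{\ell-1}(z)\le a\le\langle A_\ell^\top u,U_{\ell-1}z\rangle=\bigl\langle\Sigma_{\ell-1}^{-1/2}u,G_\ell z\bigr\rangle\le\sqrt{2q_\ell(u)}\,|G_\ell z|.\tag{A.12}$$
Hence $q_\ell(u)\ge b_\ell(z)$, which proves the claim.

In the single-outlier case, induction gives $F_\ell(v)=(\langle v,U_\ell e\rangle-b_\ell(e))_+$. Indeed, the pair $(e,b_{\ell-1}(e))$ is active at $A_\ell^\top u$ for the $u$ that gives equality throughout (A.12).

Now put
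$$b_*=\inf\{q_L(u):F_{L-1}(A_L^\top u)>0\},$$
with $\inf\emptyset=\infty$. At any such $u$, every active pair has $z\ne0$. By (A.12) and the homogeneity of $J$,
$$b_*\ge(2J_*^2)^{-(2^L-1)}.$$
In the single-outlier case, $b_*=b_L(e)$. It remains to prove that $s_L^{-1}\log\Delta_N\to-b_*$.

**Step 4: upper bound on the error.** Write $s=s_{L-1}$. Fix $0<b<b_*$ and $r>1$ with $r^2b<b_*$. By Proposition 3.1, we can couple $X\sim\mu^{(L-1)}$ and $Y\sim\nu_N^{(L-1)}$ so that $\mathcal B=\{|X-Y|>e^{-cs}\}$ has probability at most $e^{-cs}$.

Let $y=\sqrt{s_L}\,u$ with $q_L(u)\le b$, and put $t'=A_L^\top y=(s/R)A_L^\top u$. Since $q_L(ru)<b_*$, we have $F_{L-1}(rA_L^\top u)=0$. By Hölder's inequality and the locally uniform convergence in Lemma B.5(a),
$$\mathbb E\bigl[\mathbf 1_{\mathcal B}e^{\langle t',Y\rangle}\bigr]\le\mathbb P(\mathcal B)^{1-1/r}\exp\Bigl(\frac srF_{L-1,N}(rA_L^\top u)\Bigr)\le e^{-c's}.$$
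This holds for large $N$, uniformly in such $u$, with $c'>0$ depending on $r$.

By (A.7), $|t'|^2=o(s)$ and $\log R=o(s)$. Lemma B.1 therefore gives some $c''>0$ such that
$$\bigl|\mathsf T_L(\mu^{(L-1)},X)-\mathsf T_L(\nu_N^{(L-1)},Y)\bigr|\le e^{-c''s}$$
outside the event $\mathcal B'=\mathcal B\cup\{q_L(Y/\sqrt{s_L})>b\}$. By (A.9), $\mathbb P(\mathcal B')\le e^{-(b-o(1))s_L}$.

The Prokhorov error is at most $\max(e^{-c''s},\mathbb P(\mathcal B'))$. By (2.2), the Wasserstein error is at most
$$e^{-c''s}+CR\,\mathbb P(\mathcal B')+\int_{|x|>R}|x|\,\mu^{(L)}(dx),$$
and the integral is at most $Ce^{-cR^2}$. In both cases, $\limsup s_L^{-1}\log\Delta_N\le-b$. Let $b\uparrow b_*$.

**Step 5: lower bound on the error.** Suppose that $b_*<\infty$, and let $b>b_*$. The set
$$\{u:q_L(u)<b,\ F_{L-1}(A_L^\top u)>0\}$$
is open and nonempty. It contains a point $u$ such that $F_{L-1}$ is differentiable at $A_L^\top u$. The gradient there is nonzero, because $F_{L-1}$ is convex and $F_{L-1}(0)=0$.

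Since $V_L$ is invertible, (A.10) and (A.9) with $\ell=L$ give
$$\nu_N^{(L)}(|y|\ge c'R)\ge e^{-bs_L}$$
for some $c'>0$ and all large $N$. Lemma B.3 and $s_L=o(R^2)$ yield $\liminf s_L^{-1}\log\Delta_N\ge-b$. Let $b\downarrow b_*$. $\square$

Proposition A.1 holds for arbitrary sequences of contexts, also when $N$ runs along a subsequence. Its conclusions are therefore uniform over the families of contexts used below.

**Proof of Theorem 3.5.** Fix $\rho>0$ and let $R^2=2\rho S$. By (A.2), the standing assumptions of this subsection hold, and
$$(2J_*^2)^{-(2^L-1)}s_L=(4\rho J_*^2)^{-(2^L-1)}\lambda.$$
Also $\log R=w_1\log\log N+o(\lambda)$. For either metric, failure thus means that $\Delta_N$ exceeds a deterministic threshold of the form $e^{-(1+o(1))\lambda}$.

Suppose first that $4\rho J_*^2<1$. By Proposition A.1, no admissible context fails when $N$ is large. The probability that at least $k$ tokens are large is at most $\binom NkN^{-2k}\le N^{-k}$. Together with (A.3) and the Gaussian tail bound, this gives
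$$p_N(\delta_N)\le Ce^{-c\sqrt N}+Ne^{-(1+o(1))R^2/2}+e^{-(\log N)^3}=e^{-(\rho+o(1))S}.$$
Here we used $\log N=o(S)$ and $S\le(\log N)^2$.

Suppose next that $4\rho J_*^2>1$, and choose a unit vector $e$ with $J(e)=J_*$. Consider the event that $U_0^{-1}x_1\in B((R-1)e,1)$, no other token is large, and $\mathcal G_N$ holds. Its probability is
$$e^{-(1+o(1))R^2/2}=e^{-(\rho+o(1))S}.$$
By the second part of Proposition A.1, every context in this event fails when $N$ is large. Letting $\rho$ tend to $1/(4J_*^2)$ from both sides proves the theorem. $\square$

**Proof of Proposition 3.6.** The condition $R\ll(\log N)^{w_1}$ is equivalent to $s_L\to\infty$. With probability tending to one, $\mathcal G_N$ holds and none of $x_2,\dots,x_N$ is large. Apply the second part of Proposition A.1 and substitute (3.1). $\square$

### A.4 Proofs for Section 3.4: Consequences for Sample Complexity

**Proof of Corollary 3.7.** The first assertion follows by inverting (3.2). For the second, Theorem 3.5 gives
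$$-\log p_N(\delta)\sim\frac1{4J_*^2}\Bigl(\frac{(\log N)^{2^L}}{w_1\log\log N}\Bigr)^{1/(2^L-1)}.$$
The right side is eventually increasing and regularly varying in $\log N$, so we may invert it asymptotically. Setting it equal to $\log(1/\eta)$ gives $\log\log N\sim(1-2^{-L})\log\log(1/\eta)$. The formula follows because $w_1(1-2^{-L})=\frac12$. $\square$

**Proof of Proposition 3.8.** Take $s_0=R^2$, so that $s_L=R^2$. Take $\theta=\min(1,1/(2\beta))$, and put $\varepsilon=\frac12e^{-\theta R^2}$. For $C_0$ large,
$$\pi(\mu,(\Pi_R)_\#\mu)\le\alpha e^{-R^2/\beta}\le\varepsilon.$$
The measure $(\Pi_R)_\#\mu_N$ is an empirical measure of $(\Pi_R)_\#\mu\in\mathrm{SG}_{\alpha,\beta}$. If it lies within Prokhorov distance $\varepsilon$ of $(\Pi_R)_\#\mu$, then Proposition 3.1 bounds both output errors by $CRe^{-cR^2}$. This is at most $\delta$ for $C_0$ large. Since $\varepsilon\ge\delta^C$, Lemma B.2 gives the stated bound on the complementary event. $\square$

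## B Auxiliary Lemmas

### B.1 Perturbation of an Attention Head

**Lemma B.1.** *Let $\mu\in\mathrm{SG}_{\alpha,\beta}$, $\nu\in\mathcal P(B_R)$ with $R\ge1$, and $\varepsilon\in(0,1]$. Let $(X,Y)$ be a coupling of $\mu$ and $\nu$. Suppose that $|X-Y|\le\varepsilon$ outside an event $\mathcal B$ of probability at most $\varepsilon$. If $|t-t'|\le\varepsilon$, then*
$$|m(\mu,t)-m(\nu,t')|\le R^2e^{C(1+|t'|^2)}\Bigl(\sqrt\varepsilon+\mathbb E\bigl[\mathbf 1_{\mathcal B}e^{\langle t',Y\rangle}\bigr]\Bigr).$$

**Proof.** Let $f(t,y)=e^{\langle t,y\rangle}(1,y)\in\mathbb R^{1+d}$. Write $(D,P)=\mathbb Ef(t,X)$ and $(D',P')=\mathbb Ef(t',Y)$. Then
$$m(\nu,t')-m(\mu,t)=\frac{(P'-P)-(D'-D)\,m(\nu,t')}D.$$
We have $|m(\nu,t')|\le R$, and $D\ge e^{-C|t|}$ by (2.3). The left side therefore has norm at most
$$2Re^{C|t|}\,\mathbb E|f(t,X)-f(t',Y)|.$$

Both partial derivatives of $f$ have norm at most $e^{(|t|+2)(|y|+2)}$. Outside $\mathcal B$, the integrand is thus at most $2\varepsilon e^{(|t'|+3)(|X|+3)}$. By (2.3), this has expectation at most $\varepsilon e^{C(1+|t'|^2)}$.

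On $\mathcal B$, we bound the two terms separately. The Cauchy–Schwarz inequality and (2.3) give $\mathbb E[\mathbf 1_{\mathcal B}|f(t,X)|]\le\sqrt\varepsilon\,e^{C(1+|t'|^2)}$. Finally, $|f(t',Y)|\le2Re^{\langle t',Y\rangle}$. $\square$

### B.2 Properties of Sub-Gaussian Measures

**Lemma B.2.** *For $\mu\in\mathrm{SG}_{\alpha,\beta}$ and $\varepsilon\in(0,1]$,*
$$\mathbb P(\pi(\mu,\mu_N)>\varepsilon)\le C\varepsilon^{-2d}\exp(-cN\varepsilon^{4d+2}).$$

**Proof.** By Markov's inequality, $\mu(B_{C/\varepsilon})\ge1-\varepsilon/2$. Partition this ball into $M\le C\varepsilon^{-2d}$ cells $I$ of diameter at most $\varepsilon$. By Hoeffding's inequality, all cells satisfy $\mu_N(I)\ge\mu(I)-\varepsilon/(2M)$, except with probability at most $Me^{-N\varepsilon^2/(2M^2)}$.

When they do, $\sum_I\min(\mu(I),\mu_N(I))\ge1-\varepsilon$. Some coupling then places both points in the same cell with probability at least $1-\varepsilon$. $\square$

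**Lemma B.3.** *If $\mu\in\mathrm{SG}_{\alpha,\beta}$, $r\ge2$, and $\nu(|y|\ge r)\ge a$, then*
$$\pi(\mu,\nu)\ge a-Ce^{-cr^2}\quad\text{and}\quad\mathsf W_1(\mu,\nu)\ge\frac{ra}2-Ce^{-cr^2}.$$

**Proof.** Since $\pi\le1$, we have $a\le\mu(|x|\ge r-1)+\pi(\mu,\nu)$. For the second bound, integrate the $1$-Lipschitz function $(|y|-r/2)_+$ against $\nu-\mu$. $\square$

**Lemma B.4.** *Let $\omega$ be sub-Gaussian with a Gaussian lower bound, and let $\Phi$ be either $\Gamma_\ell(\omega,\cdot)$ or $\phi_\ell$. If $\langle\Phi(x),x\rangle\ge c|x|^2-C$ for all $x$, then $\Phi_\#\omega$ has a Gaussian lower bound.*

**Proof.** Fix $z$. On a sphere of radius $C(1+|z|)$, we have $\langle\Phi(x)-z,x\rangle>0$. By Brouwer's theorem, there is a point $x$ inside this sphere with $\Phi(x)=z$.

The Jacobian of $m(\omega,\cdot)$ at $t$ is the covariance of the tilted measure. Its norm is at most $e^{C(1+|t|^2)}$ by (2.3). In either case, $\Phi$ is therefore $\Lambda$-Lipschitz on $B(x,1)$ with $\Lambda=e^{C(1+|z|^2)}$. Hence
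$$\Phi_\#\omega(B(z,\rho))\ge\omega(B(x,\rho/\Lambda))\ge\rho^de^{-C(1+|z|^2)}.\qquad\square$$

### B.3 Convex Functions

We use three standard facts. Parts (a) and (b) are contained in Rockafellar (1970, Theorems 10.8, 24.5, 25.5, and 25.6). Part (c) is Danskin's formula.

**Lemma B.5.** *Let $F$ and $F_N$ be finite convex functions on $\mathbb R^d$.*

*(a) If $F_N\to F$ pointwise, then the convergence is locally uniform. If also $v_N\to v$, then for every $\varepsilon>0$ we have $\partial F_N(v_N)\subset\partial F(v)+B_\varepsilon$ for all large $N$.*

*(b) The function $F$ is differentiable on a dense set. The set $\partial F(v)$ is the closed convex hull of the limits of $\nabla F(v_k)$ along points of differentiability $v_k\to v$.*

*(c) If $F(v)=\max_{(y,a)\in E}(\langle v,y\rangle-a)$ with $E$ compact, then $\partial F(v)$ is the convex hull of the slopes $y$ of the maximizing pairs.*
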